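\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\prl}{\rightrightarrows}
\newcommand{\vars}{\mathit{vars}}

\title{On Termination, Alignment and Sound Injectivity Checking for Type Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study functional dependencies on type functions, such as Haskell's injective type families, when type-level computation need not terminate. Injectivity annotations are validated by a local check due to Stolarek, Peyton Jones and Eisenberg, who left its soundness open in 2015. We show that the check is unsound. It accepts a terminating function that ceases to be injective when three equations for other functions are added, and the annotation can then be used to prove $\mathtt{Int}\sim\mathtt{Bool}$.

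We recover soundness in two ways, for first-order programs that are consistent without their annotations and whose unordered overlapping equations are left-linear. First, the original check is correct on every call that has a normal form, provided the annotated families are open and left-linear. Second, a new \emph{aligned check} is sound with no termination assumption. It also handles closed families, non-linear patterns, and dependencies in which the result and some arguments determine another argument. Its central restriction is necessary: it cannot be lifted for any non-aligned pair of outermost calls that unification equates and leaves non-ground.
\end{abstract}

\noindent\textbf{Keywords:} type families, functional dependencies, injectivity, termination, Constraint Handling Rules

\section{Introduction}

Haskell offers two mechanisms for computing with types: type classes with functional dependencies~\cite{jones}, and type functions, also called type families~\cite{open}. The two meet in \emph{injective type families}~\cite{spe}, where a type function carries a dependency from its result to its arguments. This paper asks when such a dependency can be trusted.

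For example, consider the declarations
\begin{verbatim}
type family Dual a = r | r -> a
type instance Dual End        = End
type instance Dual (Send a s) = Recv a (Dual s)
type instance Dual (Recv a s) = Send a (Dual s)
\end{verbatim}
The annotation \verb+r -> a+ promises that $\mathtt{Dual}~s\sim\mathtt{Dual}~t$ implies $s\sim t$, where $\sim$ is type equality. In the language of Constraint Handling Rules (CHR)~\cite{fdchr}, with the result written as an extra argument, it contributes the rule
\[
\mathtt{Dual}~a~r,~\mathtt{Dual}~b~r\Longrightarrow a=b.
\]

The promise is validated by comparing the equations in pairs. If two right-hand sides can be equal, then the left-hand sides must be equal too. During this comparison the check of Stolarek et al.~\cite{spe} assumes that the calls on the right are already injective. Such an assumption is needed even for \texttt{Dual}. It is an induction hypothesis, but the \texttt{UndecidableInstances} flag of the Glasgow Haskell Compiler (GHC) permits non-terminating equations, so there is no evident quantity to induct on. Stolarek et al.\ proved soundness for a simplified algorithm that does not make the assumption, and left the full check open.

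Duck, Haemmerl\'e and Sulzmann~\cite{dhs} faced a similar gap for type classes. They showed that local confluence, together with range-restrictedness and ground termination, gives consistency and unique answers. They asked how far such results carry over to type functions. The new difficulty is that a call with no normal form is still a type, and can be passed to a terminating function. Consider
\begin{verbatim}
type family F a = r | r -> a
type instance F [y]                       = (y, y)
type instance F (Either (Either a b) [c]) = (F (Either a b), F [c])
\end{verbatim}
This function is structurally recursive, and the check accepts it. If the two right-hand sides were equal, the two recursive calls would both equal \texttt{y}. By the induction hypothesis, \texttt{Either a b} would then equal \texttt{[c]}. Now let another module define three unannotated functions:
\begin{verbatim}
type instance X     = Either X [L]
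type instance L     = K (F X) L
type instance K x y = (x, K y x)
\end{verbatim}
We will see that the equations alone prove $\mathtt{F~X}\sim\mathtt{F~[L]}$. The annotation therefore equates an \texttt{Either} type with a list type.

The faulty step compares two calls that occupy \emph{different positions} of the right-hand sides. We call two calls \emph{aligned} when they occupy the same position, and we show that alignment can take the place of termination. Our contributions are as follows.
\begin{itemize}
\item[-] We show that the injectivity check is unsound, even for open, left-linear and non-overlapping equations (Section~\ref{sec:unsound}).
\item[-] We show that, for open left-linear annotated families, it is correct on every call that has a normal form (Section~\ref{sec:terminating}).
\item[-] We give a polynomial-time check for general dependencies and prove it sound without termination. We also show that alignment is necessary for pairs of outermost calls that unification equates and leaves non-ground (Section~\ref{sec:aligned}).
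\item[-] We conclude that dependencies passing the new check are safe both as CHR rules and as proof rules for type equality (Section~\ref{sec:practice}).
\end{itemize}
The positive results concern first-order types. They assume that the program is consistent before annotations are used, and that unordered overlapping equations are left-linear. Section~\ref{sec:prelim} makes this precise, and Section~\ref{sec:conc} discusses related work.

\section{Type Functions}\label{sec:prelim}

Types are built from variables $a$, constructors $C$ and functions $F$, each symbol having a fixed arity:
\[
t ::= a \mid C~t\ldots t \mid F~t\ldots t.
\]
A \emph{call} is a type headed by a function, and a \emph{pattern} is a type that contains no calls. We write $\bar s$ for a tuple, $s_I$ for its components with indices in $I$, and $t\sigma$ for the application of a substitution. Relations extend to tuples componentwise.

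An \emph{equation} has the form $F\,\bar p=r$, where $\bar p$ are patterns and $\vars(r)\subseteq\vars(\bar p)$. It is \emph{left-linear} if no variable is repeated in $\bar p$. Each equation has a finite set of \emph{guards}, which are tuples of patterns. Equations of \emph{open} families have no guards. In a \emph{closed} family, the guards of an equation are the argument patterns of the earlier equations that are incompatible with it~\cite{closed}.

To \emph{flatten} $\bar s$ is to replace its maximal calls by fresh variables, using the same variable for identical calls. The tuple $\bar s$ is \emph{apart} from $\bar q$ if its flattening has no unifier, even over infinite trees, with a fresh copy of $\bar q$. An \emph{axiom} is an instance $F\,\bar p\tau\sim r\tau$ of an equation such that $\bar p\tau$ is apart from all its guards. \emph{Type equality} $\sim$ is the least congruence containing the axioms.

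A \emph{program} is a finite set of equations in which any two distinct equations for the same function, renamed apart, satisfy one of the following:
\begin{itemize}
\item[(P1)] their argument patterns have no unifier over infinite trees;
\item[(P2)] the argument patterns of one are a guard of the other;
\item[(P3)] both are left-linear, and the most general unifier of their argument patterns makes their right-hand sides identical.
\end{itemize}
These are the conditions of~\cite{closed}, with left-linearity added in (P3). A program is \emph{consistent} if $C\,\bar s\sim C'\,\bar t$ implies $C=C'$ and $\bar s\sim\bar t$. This is the property on which type safety rests~\cite{fc}.

A \emph{dependency} is a triple $(F,I,n)$, where $I$ is a set of argument positions of $F$ and $n$ is an argument position. It \emph{holds} if
\[
F\,\bar s\sim F\,\bar t \text{ and } s_I\sim t_I \quad\text{imply}\quad s_n\sim t_n .
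\]
Injectivity in position $n$ is the case $I=\emptyset$.

\begin{lemma}\label{lem:apart}
Let $P$ be consistent, and let $\bar p$ and $\bar q$ be patterns with disjoint variables. If $\bar s\sim\bar q\tau$, then $\bar s$ is not apart from $\bar q$. If $\bar p\sigma\sim\bar q\tau$, then $\bar p$ and $\bar q$ unify over infinite trees.
\end{lemma}
\begin{proof}
Assign a possibly infinite tree $|t|$ to each type $t$. If $t\sim C\,\bar u$, then $|t|=C\,|\bar u|$. Otherwise $|t|$ is a variable naming the $\sim$-class of $t$. By consistency this is well defined, depends only on the class of $t$, and commutes with constructors. In both claims we obtain a unifier by mapping each variable to the tree of the type it stands for.
\end{proof}

Rewriting with non-linear equations need not be confluent~\cite{klop}, so we use conditional linearization~\cite{devrijer}. Let $\bar p^\circ$ be $\bar p$ with every repeated occurrence of a variable, after the first, replaced by a fresh variable. An equation $F\,\bar p=r$ \emph{covers} $\bar s$ if $\bar s\sim\bar p\tau$ for one of its axioms $F\,\bar p\tau\sim r\tau$. A \emph{root step} is
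\[
F\,\bar s\to r\sigma,\qquad\text{where $\bar s=\bar p^\circ\sigma$ and the equation covers $\bar s$.}
\]
For an open left-linear equation this is an ordinary rewrite step. In a consistent program, decomposing $\bar p^\circ\sigma\sim\bar p\tau$ gives $y\sigma\sim y\tau$ for all $y\in\vars(\bar p)$. In either case a root step satisfies
\begin{equation}\label{eq:root}
\bar s\sim\bar p\sigma \qquad\text{and}\qquad F\,\bar s\sim r\sigma .
\end{equation}
Let $\to$ be the closure of root steps under contexts. Let $\prl$ perform zero or more such steps at disjoint positions.

\begin{lemma}[Confluence]\label{lem:cr}
Suppose that $P$ is consistent, or that all its equations are open and left-linear. Then $\to$ is confluent and generates $\sim$. In particular, every open left-linear program is consistent.
\end{lemma}
\begin{proof}
Every axiom is a root step, so by~\eqref{eq:root} the relation $\to$ generates $\sim$.

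A call $F\,\bar s$ has at most one root reduct. Suppose that two distinct equations apply to it. If $P$ is consistent, Lemma~\ref{lem:apart} excludes (P1) and (P2). If $P$ is open and left-linear, they are excluded because there are no guards and $\bar s$ is a common instance. So (P3) holds and the reducts coincide.

The diamond property of $\prl$ follows by induction on types, as in~\cite{huet}. The only remaining non-trivial peak is a root step $F\,\bar p^\circ\sigma\to r\sigma$ against a step in the arguments. Since $\bar p^\circ$ is linear and contains no calls, the latter yields $F\,\bar p^\circ\sigma'$ with $\sigma\prl\sigma'$. Covering is invariant under $\sim$, so both sides reach $r\sigma'$ in one $\prl$-step.

The last claim follows because a constructor-headed type reduces only in its arguments.
\end{proof}

Write $s\downarrow_{k,l}t$ if $s\prl^k w$ and $t\prl^l w$ for some $w$. This relation grows with $k$ and $l$, and
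\begin{equation}\label{eq:cons}
C\,\bar s\downarrow_{k,l}C\,\bar t \quad\text{iff}\quad \bar s\downarrow_{k,l}\bar t .
\end{equation}
For fixed $k$ and $l$ it need not be transitive. Finally, a reduction $F\,\bar s\prl^k w$ either takes place entirely in the arguments, or splits at its first root step into
\begin{equation}\label{eq:split}
\bar s\prl^{k_1}\bar p^\circ\sigma,\qquad F\,\bar p^\circ\sigma\to r\sigma\prl^{k_2}w,\qquad k_1+1+k_2=k .
\end{equation}

\section{Unsoundness of the Injectivity Check}\label{sec:unsound}

We restate the check of~\cite{spe} for open families. Certain argument positions are declared injective, and a function that has such a position is \emph{annotated}. The \emph{pre-unification} procedure $U(u,v,\theta)$ applies the first clause that fits.
\begin{itemize}
\item[(U1)] If $u$ is a variable bound by $\theta$, run $U(u\theta,v,\theta)$.
\item[(U2)] If $u$ is a variable, return $\theta$ when $u$ occurs in $v\theta$. Otherwise return $\theta$ followed by $\{u\mapsto v\theta\}$.
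\item[(U3)] If $v$ is a variable, run $U(v,u,\theta)$.
\item[(U4)] If $u=C\,\bar u$ and $v=C\,\bar v$, run $U$ on each pair $(u_i,v_i)$ in turn, passing the substitution along.
\item[(U5)] If $u=G\,\bar u$ and $v=G\,\bar v$ are calls, do the same for the injective positions of $G$.
\item[(U6)] If $u$ or $v$ is a call, return $\theta$.
\item[(U7)] Fail.
\end{itemize}
The \emph{injectivity check} makes two demands on each annotated function $F$.
\begin{itemize}
\item[-] No right-hand side is a call. If one is a variable, the argument patterns of its equation are distinct variables.
\item[-] Take any two equations $F\,\bar p=r$ and $F\,\bar p'=r'$, renamed apart, including an equation and its own copy. Then $U(r,r',\emptyset)$ either fails or returns a $\theta$ with $p_n\theta=p'_n\theta$ for every injective position $n$.
\end{itemize}

\begin{theorem}[Unsoundness]\label{th:unsound}
There is an open, left-linear, non-overlapping program that passes the injectivity check, but whose only annotation does not hold. The equations of the annotated function terminate on their own. The program is consistent, but closing $\sim$ under the annotation gives $\mathtt{Int}\sim\mathtt{Bool}$.
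\end{theorem}

The next lemma turns a circular argument for an equality into a finite proof. We write $R[u,v]$ for a type $R$ with $u$ and $v$ substituted for its variables $x$ and $y$.

\begin{lemma}[Knot]\label{lem:knot}
Let $s$ and $t$ be types without variables, and let $(\alpha,\beta)$ be $(s,\mathtt L)$ or $(\mathtt L,s)$. Suppose the program contains the open equations
\[
\mathtt L=\mathtt K\,\alpha\,\beta \qquad\qquad \mathtt K\,x\,y=R[x,\mathtt K\,y\,x].
\]
If $s\sim R[\alpha,t]$ and $t\sim R[\beta,\mathtt L]$, then $s\sim t$.
\end{lemma}
\begin{proof}
We calculate
\begin{align*}
\mathtt K\,\beta\,\alpha&\sim R[\beta,\mathtt K\,\alpha\,\beta]\sim R[\beta,\mathtt L]\sim t,\\
\mathtt L\sim\mathtt K\,\alpha\,\beta&\sim R[\alpha,\mathtt K\,\beta\,\alpha]\sim R[\alpha,t]\sim s .
\end{align*}
The second line shows $\alpha\sim\beta$. By congruence, $s\sim\mathtt K\,\alpha\,\beta\sim\mathtt K\,\beta\,\alpha\sim t$.
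\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unsound}]
Take the equations for \texttt{F}, \texttt{X}, \texttt{L} and \texttt{K} from the introduction, and add
\begin{verbatim}
D (Either a b) = Int          D [c] = Bool
\end{verbatim}
\begin{enumerate}
\item The program is open, left-linear and non-overlapping, so it is consistent by Lemma~\ref{lem:cr}. The equations of \texttt{F} terminate, since they recurse only on proper subterms of the argument.
\item On an equation of \texttt{F} and its copy, $U$ binds every variable to its copy. These pairs pass.
\item On the two distinct equations, $U$ binds \texttt{y} to \texttt{F (Either a b)} and then compares that call with \texttt{F [c]}. By (U5) it compares \texttt{Either a b} with \texttt{[c]}, and fails. This pair passes too.
\item Unfolding \texttt{X} twice gives $\mathtt X\sim\mathtt{Either~(Either~X~[L])~[L]}$. Hence
\[
\mathtt{F~X}\sim(\mathtt{F~(Either~X~[L])},\mathtt{F~[L]})\sim(\mathtt{F~X},\mathtt{F~[L]}).
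\]
Also $\mathtt{F~[L]}\sim(\mathtt L,\mathtt L)$.
\item Apply Lemma~\ref{lem:knot} with $R=(x,y)$, $s=\alpha=\mathtt{F~X}$, $t=\mathtt{F~[L]}$ and $\beta=\mathtt L$. It gives $\mathtt{F~X}\sim\mathtt{F~[L]}$.
\item The annotation would yield $\mathtt X\sim\mathtt{[L]}$, and so $\mathtt{Int}\sim\mathtt{D~X}\sim\mathtt{D~[L]}\sim\mathtt{Bool}$. By step~1, the annotation does not hold. \qedhere
\end{enumerate}
\end{proof}

One might hope to repair $U$ by never binding a variable to a call. The following program shows that this is not enough. Here \texttt{A} and \texttt{B} are constructors, \texttt{H} is declared injective, and \texttt{G} is declared injective in its first argument.
\begin{verbatim}
G y z A = (y, z, z)          H A = [G (H B) L A]
G y z B = (z, y, z)          H B = [G (H A) L B]
L = K L (H B)                K x y = [(x, K y x, L)]
\end{verbatim}
Unifying the two right-hand sides of \texttt{G} identifies all four variables, so \texttt{G} passes. On the two right-hand sides of \texttt{H}, two uses of (U5) lead to a clash between \texttt{B} and \texttt{A}, so \texttt{H} passes. No variable is ever bound to a call. Yet Lemma~\ref{lem:knot} applies with $R=\mathtt{[}(x,y,\mathtt L)\mathtt{]}$, $s=\beta=\mathtt{H~B}$, $t=\mathtt{H~A}$ and $\alpha=\mathtt L$. It gives $\mathtt{H~A}\sim\mathtt{H~B}$.

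\section{Soundness for Terminating Goals}\label{sec:terminating}

Both counterexamples use calls that have no normal form. We now show that this is unavoidable. As in~\cite{dhs}, one terminating derivation for the goal at hand is enough, even if the rest of the program diverges.

\begin{theorem}[Terminating Goals]\label{th:term}
Let $P$ be a consistent program whose annotated functions are open, left-linear and pass the injectivity check. Let $n$ be an injective position of $F$. If $F\,\bar s\sim F\,\bar t$ and $F\,\bar s$ has a normal form under $\to$, then $s_n\sim t_n$.
\end{theorem}

Let $h(t)$ be the least $k$ such that $t$ reaches a normal form in $k$ $\prl$-steps, or $\infty$ if there is none. The \emph{exposed} subterms of $t$ are $t$ itself, the arguments of exposed constructor applications, and the injective arguments of exposed calls. Two lemmas are needed, both under the hypotheses of the theorem.

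\begin{lemma}\label{lem:exposed}
If $F\,\bar p=r$ is an equation and $n$ is an injective position of $F$, then every variable of $p_n$ is exposed in $r$.
\end{lemma}
\begin{proof}
On $r$ and its copy $r'$, the procedure $U$ succeeds, and its only bindings send exposed variables of $r$ to their copies. The check requires the result to identify $p_n$ with $p'_n$.
\end{proof}

\begin{lemma}\label{lem:height}
If $u$ is exposed in $t$ and $h(t)\le k<\infty$, then $h(u)\le k$.
\end{lemma}
\begin{proof}
We use induction on $k$. It suffices to treat immediate subterms, and the constructor case is clear. Let $t=F\,\bar s$ and $u=s_n$, and reduce $t$ to normal form in $k$ steps. If there is no root step, these steps normalize $s_n$. Otherwise split the reduction as in~\eqref{eq:split}, where $\bar p^\circ=\bar p$. By Lemma~\ref{lem:exposed} and the induction hypothesis for $r\sigma$, we have $h(y\sigma)\le k_2$ for all $y\in\vars(p_n)$. Hence $h(p_n\sigma)\le k_2$ and $h(s_n)\le k_1+k_2$.
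\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:term}]
By confluence the two calls have the same normal form $w$. We use induction on $k=\max(h(F\,\bar s),h(F\,\bar t))$, for all annotated functions at once.

Suppose some right-hand side of $F$ is a variable. Its patterns are distinct variables, and by Lemma~\ref{lem:exposed} it is the $n$th of them. So $s_n\sim F\,\bar s\sim F\,\bar t\sim t_n$. We may therefore assume that all right-hand sides of $F$ are constructor-headed.

Reduce both calls to $w$ in $k$ steps. If neither reduction has a root step, then $\bar s\sim\bar t$. Otherwise $w$ is constructor-headed, so both have one. Let the first root steps use $F\,\bar p=r$ and $F\,\bar p'=r'$, renamed apart, and let $\rho$ be the union of their substitutions. Then $r\rho\sim r'\rho$, and $h(r\rho)$ and $h(r'\rho)$ are less than $k$.

Call a type \emph{small} if for each of its exposed calls $G\,\bar u$ there is a tuple $\bar v\sim\bar u\rho$ with $h(G\,\bar v)<k$. By Lemma~\ref{lem:height}, $r$ and $r'$ are small. Exposed subterms of small types are small. Call a substitution $\theta$ \emph{good} if $a\theta$ is small and $a\theta\rho\sim a\rho$ for every variable $a$.

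If $\theta$ is good, then $u\theta\rho\sim u\rho$ for every $u$. If $u$ is also small, then so is $u\theta$. Indeed, each exposed call of $u\theta$ is either exposed in some $a\theta$ or is the $\theta$-instance of an exposed call of $u$. It follows that good substitutions are closed under composition.

We claim that in every invocation $U(u,v,\theta)$ made by $U(r,r',\emptyset)$, the types $u$ and $v$ are small, $u\rho\sim v\rho$, and $\theta$ and the result are good.
\begin{itemize}
\item[-] Clauses (U1), (U2), (U3) and (U6) preserve this by the previous paragraph.
\item[-] Clause (U4) preserves it by consistency, which also makes (U7) unreachable.
\item[-] In (U5), smallness replaces the arguments of both instantiated calls by equal ones for which $h<k$. The induction hypothesis then equates their injective arguments.
\end{itemize}
So $U$ returns a good $\theta$, and the check gives $p_n\theta=p'_n\theta$. Therefore
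\[
s_n\sim p_n\rho\sim p_n\theta\rho=p'_n\theta\rho\sim p'_n\rho\sim t_n. \qedhere
\]
\end{proof}

\section{Soundness without Termination}\label{sec:aligned}

Theorem~\ref{th:term} does not justify injectivity as a proof rule, because a type variable in a proof may later be instantiated by a diverging call. For that purpose the dependency must hold for all types.

\subsection{The Aligned Check}

Let $\mathcal D$ be a set of dependencies to be verified together, some of which are marked \emph{direct}. Let $\mathcal T$ be a set of dependencies already known to hold, for instance from an earlier run of the check. The marking is useful only for recursive calls nested inside other calls.

Fix $(F,I,n)\in\mathcal D$ and a \emph{pair} of equations $F\,\bar p=r$ and $F\,\bar p'=r'$, renamed apart and possibly copies of one another. We define two relations on their subterms, $\bowtie$ (aligned) and $\approx$ (equal). They are the least relations such that $\approx$ is a congruence containing $\bowtie$ and the following rules hold.
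\begin{itemize}
\item[(A1)] $r\approx r'$ and $p_I\approx p'_I$. If $r$ and $r'$ are both constructor-headed, then $r\bowtie r'$.
\item[(A2)] If $C\,\bar u\approx C\,\bar v$, then $\bar u\approx\bar v$. If $C\,\bar u\bowtie C\,\bar v$, then $\bar u\bowtie\bar v$.
\item[(A3)] If $(G,J,m)\in\mathcal D$, $G\,\bar u\bowtie G\,\bar v$ and $u_J\approx v_J$, then $u_m\approx v_m$. If this dependency is direct, then also $u_m\bowtie v_m$.
\item[(A4)] If $(G,J,m)\in\mathcal T$, $G\,\bar u\approx G\,\bar v$ and $u_J\approx v_J$, then $u_m\approx v_m$.
\end{itemize}
Thus a dependency under verification may be assumed only for aligned calls, and alignment is not closed under transitivity.

The pair is \emph{refuted} if $\approx$ relates applications of different constructors. It is also refuted if $\bar p$ or $\bar p'$ equals an instance of one of its own guards, in the congruence generated by $\approx$. The set $\mathcal D$ passes the \emph{aligned check} if every $(F,I,n)\in\mathcal D$ meets three conditions.
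\begin{itemize}
\item (\emph{Pair Condition}) Every pair is refuted or satisfies $p_n\approx p'_n$.
\item (\emph{Head Condition}) Every equation $F\,\bar p=r$ with $r$ not constructor-headed satisfies one of the following:
\begin{itemize}
\item[(H1)] it has no guards, and each $p_j$ with $j\notin I$ is a variable that occurs once in $\bar p$;
\item[(H2)] $r$ is a variable $p_j$, and the equation has a guard $\bar q$ in which each $q_i$ with $i\ne j$ is a variable that occurs once in $\bar q$.
\end{itemize}
\item (\emph{Directness Condition}) If the dependency is direct, then all right-hand sides of $F$ are constructor-headed. Moreover, every unrefuted pair consists of a left-linear equation and its copy, and $y\bowtie y'$ for each $y\in\vars(p_n)$ and its copy $y'$.
\end{itemize}
For a given marking the check takes polynomial time. The relations are computed by saturation over pairs of subterms, as in congruence closure~\cite{no}. In the absence of a clash each class has at most one constructor, so matching a guard needs no search.

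\subsection{Soundness follows from Alignment}

\begin{theorem}[Soundness]\label{th:sound}
Let $P$ be a consistent program in which the dependencies of $\mathcal T$ hold. If $\mathcal D$ passes the aligned check, then all dependencies of $\mathcal D$ hold in $P$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cr} it suffices to prove the following claim, which we do by induction on $k+l$.
\begin{quote}
Let $(F,I,n)\in\mathcal D$, $F\,\bar s\downarrow_{k,l}F\,\bar t$ and $s_I\sim t_I$. Then $s_n\sim t_n$. If the dependency is direct, then $s_n\downarrow_{k,l}t_n$.
\end{quote}
Fix the two reductions to a common reduct $w$. If neither has a root step, then $\bar s\downarrow_{k,l}\bar t$ and we are done. Otherwise we find equations $F\,\bar p=r$ covering $\bar s$ and $F\,\bar p'=r'$ covering $\bar t$, renamed apart, and a substitution $\rho$ such that
\begin{equation}\label{eq:pair}
\bar s\sim\bar p\rho,\qquad \bar t\sim\bar p'\rho,\qquad r\rho\sim F\,\bar s\sim F\,\bar t\sim r'\rho .
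\end{equation}

\emph{Case 1: the first root step of one reduction uses an equation whose right-hand side is not constructor-headed.} The dependency is then not direct. By symmetry assume that this is the reduction of $F\,\bar s$, with equation $F\,\bar p=r$ and axiom $F\,\bar p\tau\sim r\tau$ such that $\bar s\sim\bar p\tau$. We show that some equation covers $\bar t$.

Under (H1), we have $t_I\sim s_I\sim p_I\tau$ and the other patterns are independent variables. So the same equation covers $\bar t$.

Under (H2), the type $r\tau=p_j\tau$ is constructor-headed. Otherwise it would flatten to a variable, and the flattening of $\bar p\tau$ would unify with the guard $\bar q$. Since $F\,\bar t\sim r\tau$, confluence gives a reduction of $F\,\bar t$ that contains a root step. The equation of the first such step covers $\bar t$.

The two covering axioms give~\eqref{eq:pair}. For this pair of equations $\bowtie$ is empty.

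\emph{Case 2: otherwise.} One reduction has a root step to a constructor-headed type. Hence $w$ is constructor-headed, and the other reduction also has a root step. Split both as in~\eqref{eq:split}, with $k=k_1+1+k_2$ and $l=l_1+1+l_2$, and let $\rho$ be the union of the two substitutions. Then~\eqref{eq:pair} follows from~\eqref{eq:root}, and $r\rho\downarrow_{k_2,l_2}r'\rho$.

In both cases, an inner induction on the derivation of the two relations shows that
\[
u\approx v \text{ implies } u\rho\sim v\rho,
\qquad\text{and}\qquad
u\bowtie v \text{ implies } u\rho\downarrow_{k_2,l_2}v\rho .
\]
The second statement is vacuous in Case~1. The congruence rules and the inclusion of $\bowtie$ in $\approx$ are immediate. The other rules are justified as follows.
\begin{itemize}
\item[-] (A1) follows from~\eqref{eq:pair}, from $s_I\sim t_I$, and from the end of Case~2.
\item[-] (A2) follows from consistency and~\eqref{eq:cons}.
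\item[-] (A3) is the outer induction hypothesis, which applies because $k_2+l_2<k+l$.
\item[-] (A4) holds by the assumption on $\mathcal T$.
\end{itemize}

The pair is not refuted. A clash would contradict consistency. If $\bar p$ equalled an instance of its guard $\bar q$, then the arguments of the axiom covering $\bar s$ would be $\sim$-equal to an instance of $\bar q$. By Lemma~\ref{lem:apart} they would not be apart from $\bar q$, a contradiction. The same applies to $\bar p'$.

The Pair Condition now gives $p_n\approx p'_n$, so $s_n\sim p_n\rho\sim p'_n\rho\sim t_n$.

Finally, suppose the dependency is direct. Then we are in Case~2, the equations are left-linear copies, and $y\rho\downarrow_{k_2,l_2}y'\rho$ for every $y\in\vars(p_n)$. By~\eqref{eq:cons}, $p_n\rho\downarrow_{k_2,l_2}p'_n\rho$. Since $s_n\prl^{k_1}p_n\rho$ and $t_n\prl^{l_1}p'_n\rho$, we get $s_n\downarrow_{k,l}t_n$.
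\end{proof}

The induction is on the length of an equality proof, which is finite whether or not the types normalize. Passing to aligned subterms never lengthens the proof, whereas transitivity can. In the second example of Section~\ref{sec:unsound}, the injectivity of \texttt{G} passes the aligned check and so holds. However, it depends on transitivity and cannot be marked direct. The recursive calls of \texttt{H} beneath it are therefore not aligned.

\subsection{Alignment is Necessary}

It is natural to ask whether (A3) could admit some further arrangements of calls. A \emph{shape} consists of two constructor-headed patterns $r$ and $r'$ with disjoint variables, and two distinct variables $g_1$ and $g_2$ called \emph{slots}. Each slot occurs exactly once in $r$ and $r'$ taken together. Let $\approx$ be the least congruence on their subterms that contains $r\approx r'$ and is closed under decomposition of constructors. The shape is
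\begin{itemize}
\item[-] \emph{linked} if $\approx$ has no clash and $g_1\approx g_2$;
\item[-] \emph{non-ground} if, from the class of $g_1$, one can reach a class without a constructor by descending through zero or more constructors;
\item[-] \emph{aligned} if the slots occupy the same position, one in $r$ and one in $r'$.
\end{itemize}
The first two properties say that unification over infinite trees equates the slots without fully determining their value.

The \emph{rule of the shape} applies to a pair of equations whose right-hand sides are $r$ and $r'$ with calls $G\,\bar u$ and $G\,\bar v$ in the slots. It concludes $u_m\approx v_m$ for each $(G,\emptyset,m)\in\mathcal D$.

\begin{theorem}[Necessity]\label{th:nec}
Consider any linked, non-ground shape. Theorem~\ref{th:sound} remains true with the rule of this shape added to (A1)--(A4) if and only if the shape is aligned. If it is not aligned, there is an open, left-linear, non-overlapping counterexample.
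\end{theorem}
\begin{proof}
If the shape is aligned, its rule follows from (A1)--(A3). Otherwise the slots have distinct positions $\pi_1$ and $\pi_2$. By symmetry assume that $g_2$ occurs in $r$.

\emph{Naming the unifier.} Introduce a nullary function $N_c$ for each class $c$ of $\approx$. If $c$ contains $C\,u_1\ldots u_k$, with $u_i$ in class $c_i$, give it the single equation $N_c=C\,N_{c_1}\ldots N_{c_k}$. Unfolding $N_c$ forever yields the \emph{tree of $c$}. Let $T$ be the tree of the class of $r$ and $r'$.

Since the shape is non-ground, the tree of the slots' class has, at some position $\pi$, a leaf $N_z$ with no equation. Call this function $\mathtt L$. Then $T$ has the leaf $\mathtt L$ at the two distinct positions $\pi_1\pi$ and $\pi_2\pi$. Let $T[x,y]$ be $T$ with these leaves replaced by $x$ and $y$.

A \emph{cut} of one of the trees $T[x,y]$, $T[x,\mathtt L]$, $T[\mathtt L,y]$ and $T[\mathtt L,\mathtt L]$ is a finite type obtained from it by replacing subtrees that contain neither $x$ nor $y$ by the names of their classes. Any two cuts of the same tree are $\sim$-equal, because they unfold to a common deeper cut. Fix a cut $R$ of $T[x,y]$.

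Let $S[x]$ be the name of the slots' class, unfolded just along $\pi$, with $x$ in place of the leaf at $\pi$. Let $\nu$ send $g_1$ to $S[x]$, $g_2$ to $S[y]$, and every other variable to the name of its class. Comparing cuts gives
\begin{equation}\label{eq:cuts}
\begin{array}{lll}
r\nu\sim R[x,y], & r'\nu\sim R[\mathtt L,\mathtt L] & \text{if $g_1$ occurs in $r$},\\
r\nu\sim R[\mathtt L,y], & r'\nu\sim R[x,\mathtt L] & \text{if $g_1$ occurs in $r'$}.
\end{array}
\end{equation}
These equalities are stable under substitution, since all equations are open.

\emph{The program.} Let $\bar v$ and $\bar v'$ list the variables of $r$ and $r'$ other than the slots. Take fresh constructors $A$ and $B$, and put
\[
s=F\,(A\,\bar v\nu),\qquad t=F\,(B\,\bar v'\nu).
\]
If $\pi$ is empty, let $e_1=s$ and $e_2=t$. Otherwise take fresh nullary constructors $A_0$ and $B_0$, add the equations $G\,A_0=S[s]$ and $G\,B_0=S[t]$, and let $e_1=G\,A_0$ and $e_2=G\,B_0$. In both cases $e_1\sim S[s]$ and $e_2\sim S[t]$. Let $\eta=\{g_1\mapsto e_1,\,g_2\mapsto e_2\}$, and add
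\[
F\,(A\,\bar v)=r\eta \qquad\qquad F\,(B\,\bar v')=r'\eta .
\]

Let $(\alpha,\beta)$ be $(s,\mathtt L)$ if $g_1$ occurs in $r$, and $(\mathtt L,s)$ otherwise. Substituting $s$ and $t$ for $x$ and $y$ in~\eqref{eq:cuts} gives $s\sim R[\alpha,t]$ and $t\sim R[\beta,\mathtt L]$. Add the two equations of Lemma~\ref{lem:knot}, so that $s\sim t$. The program is open, left-linear and non-overlapping, hence consistent. As $A\ne B$, the function $F$ is not injective.

\emph{The extended check accepts it.} Let $\mathcal D$ declare $F$, and $G$ if present, injective. Mark nothing direct, and let $\mathcal T$ be empty. All right-hand sides of $F$ and $G$ are constructor-headed. An equation paired with its copy passes, because each variable of its left-hand side is aligned with its copy.

For the two equations of $G$, rule (A2) gives $s\bowtie t$, and (A3) then gives a clash between $A$ and $B$. For the two equations of $F$, the rule of the shape equates the arguments of $e_1$ and $e_2$, which also clash.
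\end{proof}

\section{Practical Implications for Type Families}\label{sec:practice}

\subsection{Programs that Pass the Aligned Check}

For families in the style of \texttt{Dual}, nothing is lost by moving to the aligned check.

\begin{proposition}\label{prop:linear}
Suppose every annotated function is declared injective in all its arguments. Suppose also that its equations are open, left-linear and non-overlapping, with constructor-headed right-hand sides in which no variable is repeated. If the injectivity check passes, then the aligned check passes with all dependencies direct. Hence the annotations hold if the program is consistent.
\end{proposition}
\begin{proof}
In a run of $U(r,r',\emptyset)$ each variable is visited at most once, and can be bound only at that visit. So (U1) never applies. Clauses (U4) and (U5) are mirrored by (A2) and (A3), so every pair visited is aligned, up to the swap in (U3). If $U$ fails, the pair of equations is therefore refuted.

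If $U$ succeeds, the check shows that the argument patterns unify, so the equations are copies. Every exposed subterm of $r$ is then aligned with its copy. By the proof of Lemma~\ref{lem:exposed}, this includes every variable of $\bar p$. The Pair and Directness Conditions follow, and the Head Condition is vacuous.
\end{proof}

The aligned check also verifies dependencies that injectivity annotations cannot express. Type-level addition, a running example in~\cite{dhs}, becomes
\begin{verbatim}
Add Zero b = b          Add (Succ a) b = Succ (Add a b)
\end{verbatim}
Consider the dependency \verb+r a -> b+, that is, $(\mathtt{Add},\{1\},2)$. The first equation satisfies (H1), and gives $b\approx b'$ when paired with its copy. The mixed pair is refuted by $\mathtt{Zero}\approx\mathtt{Succ}\,a'$. For the second equation and its copy we get $a\approx a'$ and $\mathtt{Add}\,a\,b\bowtie\mathtt{Add}\,a'\,b'$, so $b\approx b'$.

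The dependency therefore holds even in the presence of \texttt{Inf = Succ Inf}. By contrast, the dependency \verb+r b -> a+ is rejected. It is in fact false, since $\mathtt{Add~Zero~Inf}\sim\mathtt{Add~(Succ~Zero)~Inf}$.

As a closed example, take
\begin{verbatim}
Swap Int = Bool          Swap Bool = Int          Swap a = a
\end{verbatim}
The last equation has the guards \texttt{Int} and \texttt{Bool}, and satisfies (H2). Its pairs with the first two equations are refuted by these guards, and the remaining pairs are immediate. So the injectivity of \texttt{Swap} passes the check.

\subsection{From Type Functions to CHR}

An open program maps to CHR in the manner of~\cite{fdchr}. A call $F\,\bar s$ with result $b$ becomes a constraint $F\,\bar s\,b$, and we generate the rules
\begin{align*}
F\,\bar p\,b &\Longleftrightarrow b=\hat r,\ B_r \tag{\textsc{Equation}}\\
F\,\bar a\,b,\ F\,\bar a\,b' &\Longrightarrow b=b' \tag{\textsc{Function}}\\
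F\,\bar a\,b,\ F\,\bar a'\,b &\Longrightarrow a_n=a'_n \tag{\textsc{Dependency}}
\end{align*}
In the first rule, $\hat r$ is $r$ with its calls replaced by local variables, and $B_r$ contains one constraint for each call in $r$. There is one rule of the last form for each $(F,I,n)\in\mathcal D$, in which $a'_i$ is $a_i$ for $i\in I$. The built-in theory states that constructors are injective and disjoint. It has no occurs check, since types such as \texttt{Inf} would violate one.

\begin{corollary}[Consistent Inference]\label{cor:chr}
Let $P$ be open and satisfy the hypotheses of Theorem~\ref{th:sound}. Then the types modulo $\sim$ form a model of these rules. Any two states reachable from a goal have the same solutions for the goal's variables in this model. In particular, a goal that has a solution never reduces to $\mathtt{False}$.
\end{corollary}
\begin{proof}
Interpret $F\,\bar s\,b$ as $F\,\bar s\sim b$. The built-in theory holds by consistency. The first two rules hold by the definition of $\sim$, and the third by Theorem~\ref{th:sound}. A CHR step preserves logical equivalence in every model of the rules.
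\end{proof}

The original check does not give this guarantee. In the program of Theorem~\ref{th:unsound}, the true equality $\mathtt{F~X}\sim\mathtt{F~[L]}$ becomes the goal $\mathtt X\,x,\ \mathtt L\,l,\ \mathtt F\,x\,b,\ \mathtt F\,[l]\,b$. The dependency adds $x=[l]$, after which the equation for \texttt{X} yields $\mathtt{False}$.

\subsection{Evidence for Injectivity under \texttt{UndecidableInstances}}

In the design of~\cite{spe}, injectivity guides inference but produces no equality proofs. Theorem~\ref{th:unsound} therefore does not break type safety in that design. There is, however, a long-standing proposal to use injectivity on given equalities as well, which would make it a proof rule of the core language~\cite{ghc10833}. Theorem~\ref{th:unsound} shows that this rule is inconsistent if annotations are validated only by the published check. With the aligned check it proves nothing new from the axioms.

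\begin{corollary}[Conservativity]\label{cor:evidence}
Under the hypotheses of Theorem~\ref{th:sound}, $\sim$ is the least congruence that contains the axioms and is closed under constructor decomposition and under the dependencies of $\mathcal D$.
\end{corollary}
\begin{proof}
The relation $\sim$ has both closure properties, by consistency and Theorem~\ref{th:sound}.
\end{proof}

The aligned check reads only the equations of the functions being checked. Suppose the dependencies in $\mathcal T$ were themselves verified by it. Then the verdict survives every consistent extension of the program that adds no equations to the checked functions, whether or not the extension terminates.

\section{Conclusion and Related Work}\label{sec:conc}

Duck et al.~\cite{dhs} justify local reasoning about type classes under a weak termination assumption. For type functions, Theorem~\ref{th:term} is a counterpart of their result on terminating goals. Theorem~\ref{th:unsound} shows that termination of the annotated function itself is not enough. Theorems~\ref{th:sound} and~\ref{th:nec} identify alignment as the condition that replaces termination.

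Stolarek et al.~\cite{spe} introduced the injectivity check. Our Head Condition and our use of guards adapt their side conditions, and dependencies with $I\ne\emptyset$ were proposed in their work as an extension. Morris and Eisenberg~\cite{constrained} note that the restrictions on injective families had not been shown to suffice. They avoid the difficulty by constraining each call to be defined. Karachalias and Schrijvers~\cite{elab} and Marmaduke et al.~\cite{fd} give evidence translations for the dependencies of type classes. Wu~\cite{wu} gives an algorithm for checking injectivity of function symbols in the Lambdapi proof assistant. Our results concern the usual semantics of type families, in which every call is a type.

The closest precursor of Theorem~\ref{th:sound} that we know is an informal argument by Gundry~\cite{ghc11511}. He considers a minimal equality proof to suggest that the single equation \texttt{F a = [F a]} defines an injective function. The self-referential constant in Lemma~\ref{lem:knot} recalls Klop's counterexample to confluence~\cite{klop}. That example needs a non-linear left-hand side, whereas our counterexamples are left-linear and confluent. Lemma~\ref{lem:cr} applies standard techniques~\cite{huet,devrijer}.

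Some limits remain. Our types have no quantifiers, kinds or roles. Our negative results concern the published algorithm, and we have not tested a GHC release. For programs with guards or non-linear patterns we assume consistency of the equations, and show that the annotations preserve it. Corollary~\ref{cor:chr} gives answers with the same solutions, which is weaker than syntactic confluence. Finally, Theorem~\ref{th:nec} does not classify shapes whose slots are forced to a ground value, and the aligned check does not accept every dependency that holds.

\end{document}
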